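# Least squares foldable quantization with many bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-bit scaled binary quantizer replaces a value by a signed sum of $k$ scalars. It is *foldable* if each sign is the sign of the current residual. Pouransari, Tu and Tuzel showed that the least squares quantizer is foldable for $k\le 2$. The uniform quantizer is also foldable, and we ask how much freely chosen scalars can improve on it as $k\to\infty$. We consider a fixed distribution with finite variance whose absolute value has a nonincreasing density.

If this density has bounded support or a rapidly varying tail, as for the normal and Laplace laws, the ratio of the optimal foldable and uniform errors tends to 1. In the case of a rapidly varying tail, non-foldable quantizers are better by an unbounded factor. If the density has order $x^{-a-1}$ with $a>2$, foldable quantization gains at least a constant factor over uniform quantization. It has a better error exponent if and only if $a<\log_2 9\approx 3.17$.

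## 1. Introduction

Quantizing a neural network requires a set of levels that fits the data and is cheap to compute with. For activations, the level assigned to each value must also be cheap to find. Three families of $k$-bit quantizers balance these needs differently.

**General quantization:** The $2^k$ levels are arbitrary and can be fitted by Lloyd's algorithm [2]. Under mild conditions the optimal mean squared error has order $4^{-k}$ [3, 4]. Such levels do not in general support bitwise arithmetic.

**Uniform quantization:** The levels are equally spaced, as in fixed-point arithmetic, and only their range is tuned. Bucklew and Gallagher [5] and Hui and Neuhoff [6] studied the optimal error for large $k$. For the standard normal law it is asymptotic to $\frac{4\ln 2}{3}k4^{-k}$ [6].

**Scaled binary quantization:** The levels are the sums $\pm v_1\pm\dots\pm v_k$. They can be unevenly spaced, and inner products still reduce to XNor and bit-counting [1, 7, 8].

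Within the third family, Pouransari, Tu and Tuzel [1] singled out the **foldable** quantizers, which encode a value by $k$ successive sign evaluations. They proved that this restriction costs nothing for $k\le2$, whatever the distribution. Greedy residual binarization [1, 9] and its trainable version [10] are foldable for every $k$. So is the uniform quantizer, whose scalars form a geometric sequence with ratio $1/2$. A foldable quantizer thus has $k$ parameters where a uniform one has a single parameter. We ask what the extra parameters are worth.

Foldable quantizers are residual quantizers with sequential encoding [11]. The classical high-resolution analysis of residual quantizers treats a fixed number of stages with many levels each [4, 12]. Here every stage has two levels and the number of stages grows. Wei et al. [13, Appendix C] show that halving the step is optimal when the density inside each cell is assumed constant. We make no such assumption, and halving turns out to be suboptimal for power tails. Schemes that rotate the residual vector between stages [14] are vector quantizers and lie outside our setting. We know of no earlier determination of the asymptotic error of optimal foldable quantization, even for the normal law.

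### 1.1. Main contributions

All results concern a fixed distribution with finite variance whose absolute value has a nonincreasing density, in the limit $k\to\infty$.

- For bounded support or rapidly varying tails, we find the optimal foldable error, including its leading constant. It matches the uniform error (Section 3).
- For rapidly varying tails, we show that foldability costs an unbounded factor. The optimality proved in [1] for $k\le2$ therefore fails for all large $k$ (Section 3.2).
- For power tails of index $a>2$, we prove that foldable quantization improves the uniform error exponent exactly when $a<\log_2 9$. The improvement comes from stacked ternary stages (Section 4).

## 2. Foldable quantization

Let the value to be quantized have density $p$ and finite variance. Write $X$ for its absolute value and $q(x)=p(x)+p(-x)$ for the density of $X$. **We assume throughout that $q$ is nonincreasing on $(0,\infty)$.** This holds whenever $p$ is unimodal with mode zero. We write $\log$ for the base 2 logarithm. Constants in $O(\cdot)$ and $\asymp$ may depend on $q$, but not on $k$ or the scalars.

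A $k$-bit scaled binary quantization is
$$x\simeq x^q=\sum_{i=1}^k v_is_i(x),\qquad v_i\ge0,\quad s_i:\mathbb R\to\{-1,1\}.\tag{1}$$
It is foldable if
$$s_i(x)=\operatorname{sign}\Big(x-\sum_{j<i}v_js_j(x)\Big)\qquad\text{for }1\le i\le k.\tag{2}$$
Since $|r-v\operatorname{sign}(r)|=\big||r|-v\big|$, the absolute error of a foldable quantizer at $x$ is $y_k(|x|)$, where
$$y_0(x)=x,\qquad y_j(x)=|y_{j-1}(x)-v_j|\qquad(x\ge0).\tag{3}$$
Each $y_j$ is continuous and piecewise linear, with slopes $\pm1$ and at most $2^j$ pieces. The least squares foldable error is
$$F_k=\inf_{v_1,\dots,v_k\ge0}\ \mathbb E\,[y_k(X)^2].\tag{4}$$

In [1] the scalars are ordered, $v_1\ge\dots\ge v_k$. Our lower bounds allow any order and our constructions are ordered, so every result holds under both conventions.

Let $D_k$ be the infimum of the mean squared error over all quantizers (1). Let $U_k$ be the infimum in (4) over the uniform quantizers $v_j=R2^{-j}$, $R>0$. Then $D_k\le F_k\le U_k$.

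### 2.1. The uniform quantizer

Put $h=R2^{-k}$, and let $w_h(x)$ be the distance from $x$ to the nearest odd multiple of $h$. The uniform quantizer with range $R$ has
$$y_k(x)=\begin{cases}w_h(x)&0\le x\le R,\\ x-R+h&x\ge R.\end{cases}\tag{5}$$
The function $w_h^2$ is periodic with mean $h^2/3$. Approximating $q$ in $L^1$ by step functions gives $\mathbb E\,[w_h(X)^2]\sim h^2/3$ as $h\to0$. Define the clipping error
$$\tau(R)=\mathbb E\,[(X-R)_+^2].$$
By (5), as $h\to0$,
$$\max\Big\{(1+o(1))\frac{h^2}{3},\ \tau(R)\Big\}\le\mathbb E\,[y_k(X)^2]\le(1+o(1))\frac{h^2}{3}+\tau(R-h).\tag{6}$$

## 3. Light-tailed distributions

We call $q$ **light-tailed** if it has bounded support, or if it is positive and rapidly varying:
$$\lim_{x\to\infty}\frac{q(\lambda x)}{q(x)}=0\qquad\text{for every }\lambda>1.\tag{7}$$
This covers all symmetric log-concave laws, and $q(x)\propto e^{-x^\alpha}$ for every $\alpha>0$. Let $R_k$ be the unique positive solution of $\tau(R)=R^24^{-k}$.

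**Theorem 1.** *If $q$ is nonincreasing and light-tailed, then as $k\to\infty$,*
$$F_k\sim U_k\sim\tfrac13R_k^2\,4^{-k}.$$

The proof is in Appendix B. The formula for $U_k$ is known for the standard distributions [5, 6]. The new part is the matching lower bound for every choice of the $k$ scalars. Table 1 gives examples. Its last two rows follow from $\ln\tau(R)\sim-R^2/2$ and $\ln\tau(R)\sim-R$.

| Distribution | Asymptotic value of $F_k$ and $U_k$ |
|---|---|
| $q$ nonincreasing with support $[0,M]$ | $\frac13M^2\,4^{-k}$ |
| Standard normal | $\frac{4\ln2}{3}\,k\,4^{-k}$ |
| Laplace, $q(x)=e^{-x}$ | $\frac{4(\ln2)^2}{3}\,k^2\,4^{-k}$ |

*Table 1. Optimal foldable and uniform errors as $k\to\infty$.*

### 3.1. Accurate folding forgets the input

To beat the uniform quantizer, one would like smaller errors near zero, where most of the mass lies. The obstacle is that a foldable quantizer which is accurate on an interval has almost the same error distribution on different parts of it.

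For a compactly supported step function $f$ on $\mathbb R$, let $V(f)$ be the sum of the absolute values of its jumps. If $f$ vanishes on $(-\infty,0)$, let $f_j$ be the density of the image of the signed measure $f(x)\,dx$ under $y_j$.

**Lemma 1.** *Let $v_1,\dots,v_k\ge0$ be arbitrary, and let $I\subset[0,\infty)$ be a closed interval of length $t>0$. If a step function $f$ vanishes outside $I$ and $\int f=0$, then*
$$V(f_k)\le2^{k+1}\Big(\frac1{t^3}\int_Iy_k^2\Big)^{1/87}V(f).$$

We prove this in Appendix A, without optimizing the exponent. Tracking the variation of a transported density is the method of Lasota and Yorke [15], and loss of memory for sequences of expanding maps is studied in [16, 17]. Lemma 1 makes no expansion or mixing assumption on the individual folds. Its contraction factor depends only on the final error.

### 3.2. The cost of foldability

**Corollary 1.** *If $q$ is nonincreasing and light-tailed with unbounded support, then $D_k/F_k\to0$. In particular, for all large $k$ no foldable quantizer attains the least squares error.*

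Appendix C gives explicit scalars for which nearest-level encoding beats every foldable quantizer by any prescribed factor. The limitation in Theorem 1 therefore comes from the encoding rule (2).

## 4. Heavy-tailed distributions

We say that $q$ has a **power tail of index $a$** if $q(x)\asymp x^{-a-1}$ for $x\ge1$. Student's law with $a$ degrees of freedom is an example. Put
$$a_*=\log_29=3.1699\ldots$$

**Theorem 2.** *Let $q$ be nonincreasing with a power tail of index $a>2$. Then $U_k\asymp4^{-k(1-2/a)}$, and the following hold as $k\to\infty$.*

1. *For every such $a$, $\ \limsup F_k/U_k<1$.*
2. *If $a\ge a_*$, then*
$$2^{-O(\sqrt k\log^2k)}\,U_k\le F_k\le U_k.$$
3. *If $a<a_*$, then*
$$2^{-O(\sqrt k\log^2k)}\,U_k^{\,1/(1-2/a+2/a_*)}\le F_k\le O\Big(U_k^{\,(a+a_*)/(2a)}\Big).$$

*Consequently, $F_k/U_k$ decays exponentially in $k$ if and only if $a<a_*$.*

For Student's law with three degrees of freedom, foldable quantization thus saves a fixed fraction of the bits needed to reach a small target error. With four degrees of freedom the fraction saved tends to zero.

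### 4.1. Opening a gap

Adding the same amount $\eta R$ to the first two scalars of a uniform quantizer opens a gap in its levels near $R/2$ and extends its range. Under a power tail the relative loss from the gap is $O(\eta^3)$, while the gain from the extra range is at least a constant times $\eta$. This gives part 1 (Appendix D).

### 4.2. Stacked ternary algorithm

Two equal scalars form a ternary quantizer [1, 18]. It spends two bits on three levels and represents zero twice. Stacking $m$ such pairs gives $3^m$ levels, one of which has $2^m$ representations. This is an elementary instance of the trade-off between the number of subset sums and their concentration studied in [19]. Algorithm 1 perturbs each pair so that the rule (2) uses the spare representation to refine small inputs.

> **Algorithm 1: Stacked ternary quantization with $k=2m$ bits**
>
> Given an outer range $R$ and an inner range $t\le(2/3)^mR$:
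>
> **for** $i=1,\dots,m$, set $v_{2i-1}\gets R3^{-i}+t2^{-i}$ and $v_{2i}\gets R3^{-i}$.
>
> Compute the signs by (2).

Each pair divides the outer range by 3 and the inner range by 2. Appendix E chooses $R$ and $t$ to obtain the upper bound in part 3.

**Discussion:** A rough count explains the threshold. Inputs beyond $t$ have probability about $t^{-a}$, and the clipping error is about $R^{2-a}$. The outer range must therefore shrink by a factor $(R/t)^{a/2}$. This takes $\frac a2\log_3(R/t)$ pairs, and each pair costs the inner range one bit. Extending a uniform quantizer from $t$ to $R$ costs $\log_2(R/t)$ bits. The first cost is smaller exactly when $a<a_*$.

### 4.3. Optimality of the threshold

Appendix F shows that no choice of scalars improves this exchange rate. A fold that refines a small input must occur close to that input's current residual. Folds made so close to one reference point add little resolution elsewhere. Outside a small set, the number of linear pieces is at most $2\cdot3^n$, where $n$ counts only the other folds. Applying a weighted form of this count at many magnitudes gives the lower bounds in parts 2 and 3.

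## 5. Conclusion

We compared optimal foldable and uniform quantization at high resolution, for distributions whose absolute value has a nonincreasing density. For light tails the errors are asymptotically equal. For power tails with finite variance the free scalars always help, and they change the error exponent exactly below the index $\log_29$.

The two bounds in part 3 of Theorem 2 differ, so the exact exponent below the threshold remains open. Our results are asymptotic and do not quantify the gain at two to four bits.

## Appendix A. Loss of memory under folding

Here we prove Lemma 1. By scaling, assume $t=1$ and $V(f)=1$. At a jump, we give every function the average of its two one-sided limits. Then $|g|\le V(g)/2$ for every compactly supported step function $g$, and
$$f_j(y)=f_{j-1}(v_j-y)+f_{j-1}(v_j+y)\qquad(y>0).$$
Each $f_j$ vanishes outside the interval $I_j=y_j(I)$, has integral zero, and satisfies $\|f_j\|_1\le\|f\|_1\le1/2$. Write $V_j=V(f_j)$ and $\ell_j=|I_j|$. A fold at most halves an interval, so $\ell_j\ge\ell_{j-1}/2$.

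**One fold.** The jumps of $f_j$ on $(0,\infty)$ come from jumps of $f_{j-1}$, and its jump at zero is $2f_{j-1}(v_j)$. Hence
$$V_j\le V_{j-1}+2|f_{j-1}(v_j)|\le2V_{j-1}.\tag{8}$$

**Two folds.** Let $v=v_j$ and $w=v_{j+1}>0$. Define $\psi$ by $\psi(-\infty)=1/2$ and
$$d\psi=\delta_{v-w}+\delta_{v+w}-\frac1{2w}\mathbf 1_{[v-3w,\,v+3w]}\,dx.$$
This is a sawtooth with $|\psi|\le1/2$. Integration by parts gives
$$\Big|f_j(w)-\frac1{2w}\int_0^{3w}f_j\Big|=\Big|\int f_{j-1}\,d\psi\Big|=\Big|\int\psi\,df_{j-1}\Big|\le\frac{V_{j-1}}2.$$
Together with (8), this yields
$$V_{j+1}\le3V_{j-1}+\frac1w\Big|\int_0^{3w}f_j\Big|.\tag{9}$$

**Counting slow indices.** Let $\rho=V_k/2^k\le1$, and assume $\rho>0$, since otherwise we are done. By (8), $V_j/2^j$ is nonincreasing, so $V_j\ge\rho2^j$ for all $j\le k$.

Call $j\in\{1,\dots,k-1\}$ *slow* if $V_{j+1}\le\frac72V_{j-1}$, and let $b$ be the number of slow indices. At least $b/2$ of them have the same parity and so involve disjoint pairs of folds. Thus $\rho\le(7/8)^{b/2}$. Since $(8/7)^{11/2}>2$, we obtain $2^{-b}\ge\rho^{11}$.

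Suppose $j$ is not slow. Then $w=v_{j+1}>0$, since otherwise $V_{j+1}=V_j\le2V_{j-1}$. By (9),
$$\frac1{2w}\ge\frac1w\Big|\int_0^{3w}f_j\Big|>\frac{V_{j-1}}2\ge\rho2^{j-2}.\tag{10}$$
Also $v_j\in I_{j-1}$, since otherwise (8) gives $V_j\le V_{j-1}$ and $j$ is slow. Therefore $I_j=[0,\ell_j]$. The integral in (10) is nonzero while $\int f_j=0$, so $3w<\ell_j$. It follows that $\ell_{j+1}=\ell_j-w$, and hence
$$\ell_{j+1}\ge\tfrac23\ell_j\qquad\text{and}\qquad\ell_{j+1}\ge\ell_j-2^{1-j}/\rho.\tag{11}$$

**The final range.** Let $J$ be the least integer with $(4/3)^J\ge8\rho^{-12}$. For $j=0$ and for slow $j$, use $\ell_{j+1}\ge\ell_j/2$. For the other indices, use the first bound of (11) when $j\le J$ and the second when $j>J$. This gives
$$\ell_k\ge2^{-b-1}(2/3)^J-2^{1-J}/\rho\ge\tfrac14\rho^{11}(2/3)^J.$$
By minimality, $(3/4)^J\ge\frac3{32}\rho^{12}$. Since $2/3\ge(3/4)^{3/2}$, we get $\ell_k\ge\rho^{29}/140$.

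Finally, $y_k$ has slopes $\pm1$ and maps $I$ onto an interval of length $\ell_k$ in $[0,\infty)$. Therefore
$$\int_Iy_k^2\ge\frac{\ell_k^3}{3}\ge\frac{\rho^{87}}{3\cdot140^3}\ge(\rho/2)^{87}.\qquad\blacksquare$$

## Appendix B. Least squares foldable error for light tails

Here we prove Theorem 1. Let $M\le\infty$ be the right endpoint of the support of $q$. On $(0,M)$ the function $\tau(R)/R^2$ decreases continuously from $\infty$ to $0$. Thus $R_k$ is well defined, $R_k\uparrow M$, and $\tau(R_k)\to0$. Fix $\lambda>1$.

**Upper bound.** We have
$$\tau(\lambda R_k)=o(\tau(R_k)).\tag{12}$$
If $M<\infty$, the left side is eventually zero. If $M=\infty$, apply (7) to $\tau(\lambda R)=\lambda^3\int_R^\infty(x-R)^2q(\lambda x)\,dx$.

Take $R=\lambda^2R_k$ in (6). Then $h^2=\lambda^4\tau(R_k)\to0$, and $\tau(R-h)=o(h^2)$ by (12). Since $\lambda>1$ is arbitrary,
$$U_k\le(\tfrac13+o(1))R_k^24^{-k}.$$

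**Lower bound.** By the upper bound, it suffices to consider a sequence of foldable quantizers with $\mathbb E\,[y_k(X)^2]\le\tau(R_k)$. For $0<t<M$ put
$$\phi(t)=t^3q(t),\qquad\varepsilon(t)=\big(\tau(R_k)/\phi(t)\big)^{1/87}.$$
Since $q$ is nonincreasing, $t^{-3}\int_0^ty_k^2\le\varepsilon(t)^{87}$.

Let $g_t$ be the density of $y_k(Z)$ for $Z$ uniform on $[0,t]$. There are at most $2^k$ linear pieces, so $g_t\le2^k/t$. For $t/2\le t'\le t$, the function
$$f=\frac1{t'}\mathbf 1_{[0,t']}-\frac1t\mathbf 1_{[0,t]}$$
has integral zero and $V(f)\le4/t$. Lemma 1 gives
$$\|g_{t'}-g_t\|_\infty\le V(f_k)/2\le2^{k+2}\varepsilon(t)/t.$$
Set $T=R_k/\lambda$ and $T_i=2^{-i}T$. Summing along this sequence, we obtain for every $t>0$
$$\|g_t\|_\infty\le\frac{2^k}{T}\Big(1+4\sum_{i\ge0:\ T_i\ge t}2^i\varepsilon(T_i)\Big).\tag{13}$$
For $t>T$ the sum is empty and the bound is immediate.

We claim that for fixed $t$ the sum tends to zero as $k\to\infty$. If $M<\infty$, it has a bounded number of terms, and $\phi(T_i)\ge t^3q(M/\lambda)>0$. The claim then follows from $\tau(R_k)\to0$.

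If $M=\infty$, use (7) to choose $x_0$ with $\phi(2x)\le4^{-87}\phi(x)$ for $x\ge x_0$. Then $\varepsilon(x)\le\varepsilon(2x)/4$ for $x\ge x_0$. For every $x$ we have $\phi(2x)\le8\phi(x)$, and hence $\varepsilon(x)\le2\varepsilon(2x)$. Only boundedly many $T_i$ lie in $[t,x_0]$. Therefore $\varepsilon(T_i)\le C_t4^{-i}\varepsilon(T)$ whenever $T_i\ge t$, with $C_t$ independent of $k$. The sum in (13) is thus at most $2C_t\varepsilon(T)$.

For $R\ge x_0$, a dyadic decomposition gives $\tau(R)\le4\sum_{n\ge0}\phi(2^nR)\le8\phi(R)$. Hence
$$\varepsilon(T)^{87}\le8\lambda^3\,q(\lambda T)/q(T)\to0,$$
which proves the claim.

A probability density on $[0,\infty)$ bounded by $B$ has second moment at least $1/(3B^2)$. So for each fixed $t>0$, (13) gives
$$\liminf_{k\to\infty}\ \frac{4^k}{R_k^2}\cdot\frac1t\int_0^ty_k^2\ge\frac1{3\lambda^2}.$$
The nonincreasing density $q$ is a mixture of the uniform densities on the intervals $[0,t]$, with mixing probability measure $-t\,dq(t)$. By Fatou's lemma, the same lower bound holds for $4^kR_k^{-2}\,\mathbb E\,[y_k(X)^2]$. Let $\lambda\downarrow1$. $\blacksquare$

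## Appendix C. A better non-foldable quantizer

Here we prove Corollary 1. Fix $m\ge1$, and for $k>2m$ put
$$R=2R_k,\qquad A_i=R3^{-i},\qquad h=A_m2^{-(k-2m)}.$$
Use the pairs of scalars $(A_i+h2^{-i},\,A_i)$ for $1\le i\le m$, followed by $A_m2^{-j}$ for $1\le j\le k-2m$. Encode each value by its nearest level.

Without the shifts $h2^{-i}$, the pairs would generate every multiple of $2A_m$ in $[-R+A_m,R-A_m]$, by balanced ternary expansion. The levels would then be all odd multiples of $h$ in $(-R,R)$. The shifts move each level by less than $h$. So the error at $x\ge0$ is at most $2h+(x-R)_+$.

Choosing opposite signs within each pair produces all odd multiples of $h2^{-m}$ in $(-A_m,A_m)$. On $[0,A_m]$ the error is therefore at most $w_{h2^{-m}}$. For fixed $m$, $h^2$ is a constant multiple of $\tau(R_k)$ and tends to zero. Hence
$$D_k\le(1+o(1))\frac{h^24^{-m}}3+8h^2\,\mathbb P(X>A_m)+2\tau(R).$$
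The last two terms are $o(h^2)$, by $A_m\to\infty$ and (12). Since $h2^{-m}=(2/3)^mR2^{-k}$, Theorem 1 gives $\limsup D_k/F_k\le4(4/9)^m$. Let $m\to\infty$. $\blacksquare$

## Appendix D. Uniform quantization with a gap

Here we prove the estimate of $U_k$ and part 1 of Theorem 2. For $R\ge1$ we have $\mathbb P(X>R)\asymp R^{-a}$ and $\tau(R)\asymp R^{2-a}$. Taking $R=4^{k/a}$ in (6) gives $U_k=O(4^{-k(1-2/a)})$.

Now take uniform quantizers with error $(1+o(1))U_k$. Since $y_k(x)\ge h-x$ and the error tends to zero, we have $h\to0$. The two lower bounds in (6) then force $R\asymp4^{k/a}$. Consequently
$$U_k\asymp h^2\asymp R^{2-a}\asymp4^{-k(1-2/a)}.$$

Fix $0<\eta\le1/2$, put $d=\eta R$, and add $d$ to both $v_1$ and $v_2$. Let $\tilde y_k$ be the new error function. Computing the first two folds gives
$$\tilde y_k(x)=\begin{cases}y_k(x)&x\le R/2,\\ y_k(x-2d)&x\ge R/2+2d.\end{cases}$$
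On $[R/2,R/2+2d]$ we have $\tilde y_k\le h+d$, because $\tilde y_k$ is 1-Lipschitz. On $[R/2+2d,R+2d]$ we have $\tilde y_k\le h$. For $x\ge R+2d$ we have $\tilde y_k=y_k-2d$, so $y_k^2-\tilde y_k^2\ge2d(x-R)$. Therefore
$$\begin{aligned}\mathbb E\,[\tilde y_k(X)^2-y_k(X)^2]&\le2d(h+d)^2q(R/2)+h^2\,\mathbb P(X>R/2)-2dR\,\mathbb P(X>2R)\\&\le\big(C\eta^3-c\eta+o(1)\big)R^{2-a},\end{aligned}$$
where $c,C>0$ depend only on $q$. Choose $\eta$ with $C\eta^2<c$. $\blacksquare$

## Appendix E. Error of the stacked ternary algorithm

Here we prove the upper bound in part 3 of Theorem 2. Appending a zero scalar does not change the error, so we may assume $k=2m$. The assumption $a<a_*$ means $9^{1/a}>2$. Choose
$$R=(4\cdot9^{2/a})^{m/a},\qquad t=R\,9^{-m/a}.$$
Then $t^a\ge(16/9)^m\ge1$ and $t\le2^{-m}R$. Put $A_i=R3^{-i}$ and $t_i=t2^{-i}$. We have $t_i\le A_i$ for $i\le m$, so the scalars of Algorithm 1 are ordered.

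The $i$-th pair applies the map
$$y\mapsto\big||y-A_i-t_i|-A_i\big|.$$
It sends $[0,3A_i]$ into $[0,A_i]$. On $[0,2t_i]$ it equals $|y-t_i|$, so it sends this interval into $[0,t_i]$. By induction, $y_k\le t_m$ on $[0,t]$ and $y_k\le A_m$ on $[0,R]$. The Lipschitz property gives $y_k(x)\le A_m+(x-R)_+$ everywhere. Thus
$$\mathbb E\,[y_k(X)^2]\le t^24^{-m}+2R^29^{-m}\,\mathbb P(X>t)+2\tau(R).$$
Our choice gives $t^24^{-m}=R^29^{-m}t^{-a}=R^{2-a}$, so all three terms are $O(R^{2-a})$. Since $9^{2/a}=4^{a_*/a}$,
$$R^{2-a}=4^{-m(1+a_*/a)(1-2/a)}\asymp U_k^{(a+a_*)/(2a)}.\qquad\blacksquare$$

## Appendix F. Lower bound for power tails

Here we prove the lower bounds in parts 2 and 3 of Theorem 2. Let $k$ be large, and take any scalars with $\mathbb E\,[y_k(X)^2]\le2U_k$. Define $R$ by
$$\mathbb E\,[y_k(X)^2]=R^{2-a}.$$
A linear piece of length $L$ contributes at least $L^3/3$ to $\int y_k^2$. There are at most $2^k$ pieces in $[0,1]$, so convexity gives $R^{2-a}\ge q(1)4^{-k}/3$. Together with $R^{2-a}\le2U_k$, this shows $\log R\asymp k$.

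We will find $\sigma\in[0,\log R]$ such that
$$k\ge\frac a2\log R-\Big(1-\frac a{a_*}\Big)\sigma-O(\sqrt k\log^2k).\tag{14}$$
If $a\ge a_*$, this gives $\log R\le2k/a+O(\sqrt k\log^2k)$. If $a<a_*$, it gives
$$\log R\le\frac{2k/a}{1-2/a+2/a_*}+O(\sqrt k\log^2k).$$
Substituting into $R^{2-a}$ yields the two required bounds.

### F.1. Counting cells

For each integer $s\in[0,\log R]$ we partition the interval $(0,R2^{-s})$, up to finitely many points, into open cells. The whole interval is the only 0-cell. If $y_n$ has a zero in an $(n-1)$-cell, then step $n$ *splits* the cell there into two $n$-cells. Otherwise the cell is itself an $n$-cell. By induction, $y_n$ is affine with slope $\pm1$ on every $n$-cell.

Choose independent points $Z_s$, uniform on $(0,R2^{-s})$. Let $L_n(s)$ be the length of the $n$-cell containing $Z_s$, and put
$$u_n(s)=\log\frac R{L_n(s)},\qquad z_n(s)=y_n(Z_s).$$
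Note that $u_0(s)=s$. Say that step $n$ *cuts* $s$ if it splits the cell containing $Z_s$. Let $K=k^6$ and $\kappa=\log K$.

**Lemma 2.** *With probability $1-O(1/k)$, the following hold for all $s\ne s'$ and all $0\le i\le j\le k$:*
$$u_k(s)\ge as/2-\kappa,\tag{15}$$
$$u_j(s)-u_i(s)\le\#\{n\in(i,j]:n\text{ cuts }s\}+\kappa,\tag{16}$$
$$u_j(s)-u_i(s)\le(\log3)\,\#\{n\in(i,j]:n\text{ cuts }s,\ z_n(s')>L_{n-1}(s)/K\}+\kappa.\tag{17}$$

*Proof.* Put $t=R2^{-s}\ge1$. Summing over the $k$-cells $Q$ gives
$$\mathbb E\,[L_k(s)^2]=\frac1t\sum_Q|Q|^3\le\frac3t\int_0^ty_k^2\le\frac{3R^{2-a}}{t\,q(t)}=O(R^22^{-as}).$$
By Markov's inequality, (15) fails with probability $O(K^{-2})$.

For (16), condition on the $i$-cell $P$ containing $Z_s$. For a $j$-cell $Q\subset P$, let $c(Q)$ be the number of splits on the way from $P$ to $Q$. Kraft's equality gives $\sum_Q2^{-c(Q)}=1$. The point $Z_s$ lies in $Q$ with probability $|Q|/|P|$. So for its cell $Q$, the variable $2^{-c(Q)}|P|/|Q|$ has mean 1, and (16) fails with probability at most $1/K$.

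For (17), condition also on $Z_{s'}$, and write $z_n=z_n(s')$. For $n\in(i,j]$ and an $(n-1)$-cell $Q\subset P$, call step $n$

- *near* for $Q$ if $z_n\le|Q|/K$;
- *charged* for $Q$ if it is not near and it splits $Q$.

At a near step, discard the points $x\in Q$ with $y_n(x)\le z_n$. These are the points with $y_{n-1}(x)\in[v_n-z_n,v_n+z_n]$, so they have measure at most $2|Q|/K$. Hence $Z_s$ is discarded at some step with probability at most $2k/K$.

The surviving points of an $n$-cell form an open interval, possibly empty, because $y_0,\dots,y_n$ are all monotone on the cell. Call an endpoint $e$ of this interval *free* if $y_n(e)\ne z_n$. An endpoint that is not free stays so, by (3).

Define the weight of a cell as its number of free endpoints, or zero if it has no survivors. A cell with survivors has weight at least 1, since $y_n$ is injective on its closure. In one step the weight changes as follows.

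- At a near step, every new endpoint satisfies $y_n(e)=z_n$. Indeed, a splitting point has $y_n=0$ and so belongs to the discarded set. The total weight does not increase.
- At a charged step, at most two endpoints are added. A weight $\omega\ge1$ becomes a total weight of at most $\omega+2\le3\omega$, and weight zero stays zero.
- At any other step the surviving interval is unchanged, and the weight does not increase.

Let $c'(Q)$ count the charged steps on the way from $P$ to $Q$. By the three cases, the sum over cells of the weight times $3^{-c'(Q)}$ never increases. It starts at no more than 2. Therefore
$$\sum_{j\text{-cells }Q\subset P\text{ with survivors}}3^{-c'(Q)}\le2.$$
For the cell $Q$ containing $Z_s$, the variable $\mathbf 1_{\{Z_s\text{ survives}\}}\,3^{-c'(Q)}|P|/|Q|$ thus has mean at most 2. Since $c'(Q)$ is the count in (17), that inequality fails with probability at most $(2k+2)/K$.

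There are $O(k^4)$ choices of $(s,s',i,j)$, and a union bound finishes the proof. $\blacksquare$

From now on, fix points $Z_s$ satisfying (15)–(17). We prove (14) by finding disjoint sets of steps among the $k$ available.

### F.2. Inner steps

Let $d=\lceil\sqrt k\rceil$, and let $\pi_k$ be the largest multiple of $d$ not exceeding $\log R$. For $j=k-1,\dots,0$, choose $\pi_j$ to maximize
$$u_j(s)-\kappa s/d$$
over the multiples $s$ of $d$ in $[0,\pi_{j+1}]$. Put $\sigma=\pi_0$.

The sequence $\pi_j$ is nondecreasing. So the steps $1,\dots,k$ fall into $O(\sqrt k)$ consecutive blocks on which $\pi_n$ is constant. By maximality,
$$u_{n-1}(\pi_n)-u_{n-1}(\pi_{n-1})\le\kappa(\pi_n-\pi_{n-1})/d,$$
and the right sides sum to $O(\sqrt k\log k)$. Applying (16) on each block and telescoping gives
$$u_k(\pi_k)-\sigma\le\#\{n:n\text{ cuts }\pi_n\}+O(\sqrt k\log k).$$
Define the set of inner steps
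$$\mathcal I=\{n:\ \pi_{n-1}=\pi_n\text{ and }n\text{ cuts }\pi_n\}.$$
Its first condition excludes only $O(\sqrt k)$ steps. By (15),
$$|\mathcal I|\ge\frac a2\log R-\sigma-O(\sqrt k\log k).\tag{18}$$
If $\sigma=0$, this proves (14).

Assume $\sigma>0$, and put $\sigma_1=\sigma-d$ and $\zeta_n=z_n(\pi_n)$. The index $\sigma_1$ is a candidate in every maximization above, and $\pi_j\ge\sigma_1+d$. Thus $u_j(\pi_j)\ge u_j(\sigma_1)+\kappa$ for all $j<k$.

For $n\in\mathcal I$, the function $y_n$ has a zero in the $(n-1)$-cell containing $Z_{\pi_n}$. Since $y_n$ is 1-Lipschitz,
$$\zeta_n\le L_{n-1}(\pi_{n-1})\le L_{n-1}(\sigma_1)/K\qquad(n\in\mathcal I).\tag{19}$$

### F.3. Outer steps

For an integer $0\le s\le\sigma_1$, let $j(s)$ be the first $j$ with $u_j(s)\ge as/2-\kappa$. It exists by (15). Define
$$\mathcal O(s)=\{1\le n\le j(s):\ n\text{ cuts }s\text{ and }\zeta_n>L_{n-1}(s)/K\}.$$
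Apply (17) on each block, truncated at $j(s)$, taking $s'$ to be the value of $\pi_n$ on that block. This is allowed because $\pi_n\ge\sigma>s$. Summing gives
$$(\log3)\,|\mathcal O(s)|\ge as/2-s-O(\sqrt k\log k).\tag{20}$$

Moreover,
$$R2^{-as/2}<\zeta_n\le R2^{-s}\qquad(n\in\mathcal O(s)).\tag{21}$$
The lower bound holds because $\zeta_n>L_{n-1}(s)/K$ and $u_{n-1}(s)<as/2-\kappa$. The upper bound holds because $y_n$ has a zero in $(0,R2^{-s})$, and this interval also contains $Z_{\pi_n}$.

Set $\sigma_{r+1}=\lfloor2\sigma_r/a\rfloor$. Since $a>2$, there is $N=O(\log k)$ with $\sigma_{N+1}=0$ and $\sigma_r>0$ for $1\le r\le N$. As $a\sigma_{r+1}/2\le\sigma_r$, (21) shows that the sets $\mathcal O(\sigma_1),\dots,\mathcal O(\sigma_N)$ are pairwise disjoint.

They are also disjoint from $\mathcal I$. For $\mathcal O(\sigma_1)$ this follows from its definition and (19). For $r\ge2$, every $n\in\mathcal O(\sigma_r)$ has $\zeta_n>R2^{-\sigma_1}\ge L_{n-1}(\sigma_1)$, which again contradicts (19).

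Finally,
$$\sum_{r=1}^N\Big(\frac a2\sigma_r-\sigma_r\Big)=\frac a2\sigma_1+\sum_{r=1}^N\Big(\frac a2\sigma_{r+1}-\sigma_r\Big)\ge\frac a2(\sigma_1-N).$$
Using (20) and $a_*=2\log3$, we obtain
$$\sum_{r=1}^N|\mathcal O(\sigma_r)|\ge\frac a{a_*}\,\sigma-O(\sqrt k\log^2k).$$
The inner and outer steps together number at most $k$. Adding (18) proves (14). $\blacksquare$
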